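# PROJECTED DYNAMICAL SYSTEMS WITH CONDENSING TIME MAPS AND NO EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Falset and Muñíz-Pérez obtain a periodic orbit of a projected dynamical system by assuming that its time-$T$ map is condensing. We ask whether their hypotheses also force an equilibrium, and we show that they do not. On every infinite dimensional real Hilbert space we construct a globally Lipschitz vector field without zeros which points into the unit ball and whose time-$T$ map is a strict set contraction for all large $T$. The resulting projected dynamical system has a nonconstant $T$-periodic orbit for every large $T$, while the associated variational inequality has no solution.

*2020 Mathematics Subject Classification.* 34G20, 34C25, 47H08, 47H10, 47J20.

*Key words and phrases.* Projected dynamical system, variational inequality, measure of noncompactness, periodic orbit, asymptotic fixed point theory.

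## 1. Introduction

A projected dynamical system (PDS) turns a variational inequality into an evolution problem whose equilibria are the solutions of the inequality. Cojocaru [5] sought periodic orbits of a PDS on a Hilbert space as fixed points of the time-$T$ map $Q^T$. García-Falset and Muñíz-Pérez [7, Theorem 5.2] did so without monotonicity. They assume that the field is Lipschitz on bounded sets, that it does not point outwards on a certain sphere, and that $Q^T$ is condensing for one $T>0$. They conclude that $Q^T$ has a fixed point.

An equilibrium is a fixed point of every $Q^T$, and in the other situations treated in [7, Section 5] an equilibrium is always present. In finite dimensions this follows from the Hartman–Stampacchia theorem [10]. In the monotone case it holds because a nonexpansive semigroup with a bounded orbit has a rest point [2]. This suggests a question which we have not found in the literature:

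*Do the hypotheses of [7, Theorem 5.2] imply that the variational inequality has a solution?*

The question is related to asymptotic fixed point theory, surveyed in [16]. The classical theorems on maps with a condensing iterate impose a further condition on the map itself near its attractor: it should be condensing there [9, 15], or continuously differentiable [13, 15]. Accordingly, the usual criterion for a rest point of a semiflow asks that all short time maps be condensing [8]. A fixed point theorem for maps with a compact iterate is asserted in [4]; we do not use it, and it does not cover condensing iterates. On the negative side, Temur [17] recently disproved Horn's related conjecture on commuting maps. His maps do not come from a flow.

In this paper we answer the question negatively, in every infinite dimensional Hilbert space and with a globally Lipschitz field (Theorems 5.1 and 6.1). Thus [7, Theorem 5.2] can detect true cycles in a system that has no equilibrium at all. Section 3 constructs a compact flow without rest points which is a Lipschitz retract of the space up to a time delay. Section 4 constructs a noncompact flow that serves as a clock. Section 5 couples the two, and Section 6 draws the consequences for periodic orbits.

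## 2. Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:D\to H$ be Lipschitz. The problem $VI(f,D)$ asks for $x\in D$ with $\langle f(x),y-x\rangle\ge0$ for all $y\in D$. The associated PDS is

$$u'(t)+N_D(u(t))\ni -f(u(t)),\qquad u(0)=x\in D,\tag{2.1}$$

where $N_D$ is the normal cone. It has a unique strong solution $u(t)=Q^tx$, and its constant solutions are the solutions of $VI(f,D)$; see [7].

We write $\alpha$ and $\beta$ for the Kuratowski and Hausdorff measures of noncompactness, so that $\beta\le\alpha\le2\beta$. The closed ball of radius $r$ about $0$ is $B_r$. We use two classical results.

**Theorem 2.1** (Darbo [6]). *A continuous self-map $Q$ of a nonempty closed bounded convex subset of a Banach space has a fixed point if $\alpha(Q(S))\le k\alpha(S)$ for some $k<1$ and all subsets $S$.*

**Theorem 2.2** (Kirszbraun [12]). *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to a Lipschitz map on the whole space.*

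Throughout the paper,

$$[t]:=\min\{1,\max\{0,t\}\},\qquad \gamma(t):=2\,[t-\tfrac12].$$

The fixed points of $\gamma$ are $0$, $1$ and $2$.

Fix an even function $\Gamma\in C^\infty(\mathbb R)$ with support $[-1,1]$, with $\Gamma'<0$ on $(0,1)$ and $\|\Gamma\|_{L^2}=1$. Put $\Gamma_s=\Gamma(\cdot-s)$ and $\Gamma'_s=\Gamma'(\cdot-s)$. For $u\in L^2_{loc}(\mathbb R)$ put

$$\hat u(s)=\int u\,\Gamma_s,\qquad \|u\|_*=\sup_s\|u\|_{L^2(s-3,s+3)}.$$

The function $\Lambda=\hat\Gamma$ is even and supported in $[-2,2]$. It satisfies $\Lambda(0)=1$, $\Lambda''(0)<0$ and $\Lambda'<0$ on $(0,2)$. Moreover $\widehat{\Gamma_s}=\Lambda(\cdot-s)$ and $\widehat{\Gamma'_s}=\Lambda'(\cdot-s)$.

A *peak* of $u$ is a point $s$ with $\hat u'(s)=0$ and $\hat u(s)>1/3$. Its *height* is $\hat u(s)$. A *train* is an empty, finite or infinite sum $\sum b_i\Gamma_{\xi_i}$ with $0\le b_i\le3$, whose *gaps* $|\xi_i-\xi_j|$, $i\ne j$, are at least $10$.

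**Lemma 2.3.** *There are $\varepsilon_0\in(0,\frac12)$ and $C$, depending only on $\Gamma$, such that the following holds whenever $\tau=\sum b_i\Gamma_{\xi_i}$ is a train and $\|u-\tau\|_*=\varepsilon<\varepsilon_0$.*

(a) *Every peak $s$ of $u$ satisfies $\hat u''(s)\le-1/C$, and $|s-\xi_i|+|\hat u(s)-b_i|\le C\varepsilon\le\frac1{20}$ for some $i$. Each index $i$ has at most one such peak, and it has one if $b_i\ge2/5$.*

(b) *If $s$ is a peak of $u$ of height at least $2/5$ and $\delta=\|u-w\|_{L^2(s-2,s+2)}<\varepsilon_0$, then $w$ has a peak $\tilde s$ with*
$$|\tilde s-s|+|\hat w(\tilde s)-\hat u(s)|+|\hat w''(\tilde s)-\hat u''(s)|\le C\delta.$$

*Proof.* The function $\hat u-\hat\tau$ and its first three derivatives are $O(\varepsilon)$. So at a peak we have $b_i\Lambda(s-\xi_i)\ge1/4$ and $\Lambda'(s-\xi_i)=O(\varepsilon)$ for some $i$. The only critical point of $\Lambda$ in $\{\Lambda\ge1/12\}$ is $0$, and it is nondegenerate. Hence $s-\xi_i=O(\varepsilon)$. If $b_i\ge1/4$, then $\hat u''\le-1/C$ on an interval of fixed length about $\xi_i$. The remaining claims follow from the intermediate value theorem applied to $\hat u'$ and $\hat w'$. □

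Let $\mathcal U$ be the set of functions $u$ with $\|u-\tau\|_*<\varepsilon_0$ for some train $\tau$.

## 3. Retractions with a delay

A compact forward invariant set of a Lipschitz field contains a zero if it is a retract of the space. We show that this fails when the retraction may miss the set for a while.

**Theorem 3.1.** *For every $m>0$ there are a separable Hilbert space $X$, a nonempty compact set $\Omega\subset X$, constants $K\ge1$ and $C$, and Lipschitz maps $V,R:X\to X$ with the following properties, where $\Psi_t$ is the flow of $V$.*

(i) *$V+KI$ has relatively compact range.*

(ii) *$\Psi_t\Omega\subset\Omega$ for $t\ge0$, and $V$ has no zero in $\Omega$.*

(iii) *$R=I$ on $\Omega$, and $\Psi_mR(X)\subset\Omega$.*

(iv) *Along every solution of $x'=V(x)$ we have $\|(R(x))'-V(R(x))\|\le C\operatorname{dist}(x,\Omega)$ a.e.*

The idea is as follows. A point $p$ moves slowly in a cylinder which contains a forward invariant set $A$ free of zeros. A signal $u$ carries peaks towards the origin, and each high peak throws $p$ into $A$ when it arrives. A state is admissible if a peak will arrive before $p$ drifts away from $A$. The map $R$ inserts fresh peaks far away, and the delay gives them time to approach.

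### 3.1. The cylinder

Let $Z=\{p=(z,h)\in\mathbb C\times\mathbb R:\ |z|\le1,\ -2\le h\le1\}$. The set $A$ below is a thickened version of Kinoshita's continuum [11]; see also [14].

**Lemma 3.2.** *There are a Lipschitz field $P$ on $Z$ and a compact set $A$ with $Z\cap\{h\le-1\}\subset A\subset Z$, such that $P$ has no zero in $A$. For every $\sigma>0$ and every continuous $g\ge0$, both $Z$ and $A$ are forward invariant for*

$$p'=\sigma P(p)-g(t)\,(0,h+2).\tag{3.1}$$

*Proof.* The formula $z=w(1+|w|)^{-1+i}$ defines a $C^1$ diffeomorphism of $\mathbb C$ onto the open unit disc. With $r=1-|z|$, it transforms the equation $w'=hw+1$ into

$$z'=hz+r^{1-i}-(1-i)\,z\Big(h|z|+\operatorname{Re}\big(r^{1+i}z/|z|\big)\Big).$$

The right side is Lipschitz on $Z$ and equals $ihz$ when $|z|=1$. Let $P$ be given by this equation together with

$$h'=(1-h^2)_++(1-h)\big(\tfrac12-|w-\tfrac34|\big)_+,$$

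where the last term is $0$ if $|z|=1$. Put

$$\Sigma=\{\operatorname{Re}w\ge0\}\cup\{|z|=1\},\qquad A=\{p\in Z:\ h\le-1\text{ or }z\in\Sigma\}.$$

If $|h|<1$, then $h'>0$. If $|h|\ge1$, then $z'$ vanishes only at $w=-1/h$. For $h=1$ this point is not in $A$, and for $h\le-1$ we have $h'>0$ there. So $P$ has no zero in $A$.

The invariance of $Z$ is clear. The set $\Sigma$ is forward invariant because $\operatorname{Re}w'>0$ when $\operatorname{Re}w=0$. While $z\notin\Sigma$, the level $h=-1$ cannot be crossed upwards. Hence $A$ is forward invariant. □

Since the damping term is monotone, solutions of (3.1) satisfy

$$\operatorname{dist}(p(t),A)\le e^{\sigma\operatorname{Lip}(P)t}\operatorname{dist}(p(0),A).\tag{3.2}$$

### 3.2. The signal

Let $u\in\mathcal U$. The *strength* of a peak $s$ of height $a$ is $q=a\,[s-2]$. For $K,G\ge1$ and $0<\sigma\le1$ put

$$N(u)=\sum_{\text{peaks}}\Big(K\gamma(q)\Gamma_s+[4q-2]\frac{\hat u''(s)}{\Lambda''(0)}\Gamma'_s\Big),\qquad g(u)=G\int_5^{15}(\hat u)_+,$$

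and consider the system

$$u'=-Ku+N(u),\qquad p'=\sigma P(p)-g(u)\,(0,h+2).\tag{3.3}$$

Only peaks with $q>1/2$ contribute to $N(u)$. We call them *active*. In particular $N(u)$ is supported in $[1,\infty)$. Differentiating $\hat u'(s)=0$ and $a=\hat u(s)$ along a solution, we find that every peak obeys

$$s'=-[4q-2],\qquad a'=K(\gamma(q)-a).\tag{3.4}$$

By Lemma 2.3 and the boundedness of $N$,

$$|N(u)(y)-N(w)(y)|\le C_K\|u-w\|_{L^2(y-4,y+4)}\qquad(u,w\in\mathcal U).\tag{3.5}$$

Write $\|u\|_L=\max\{\|u\|_\infty,\operatorname{Lip}u\}$. Fix $M\ge2\|\Gamma\|_L$, depending only on $\Gamma$, such that $\|N(u)\|_L\le(M-1)K$ on $\mathcal U$.

The parameters will be chosen in this order: first $d\ge20$ large, then $\varepsilon>0$ small and $\kappa=\varepsilon/6$, then $K$ and $G$ large, and finally $\sigma$ small. In Lemmas 3.3 and 3.4, $C$ denotes constants that depend only on $\Gamma$.

Let $X=L^2((0,\infty),e^{-4\kappa y}dy)\times\mathbb R^3$, with functions extended by $0$ to $(-\infty,0]$. The set

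$$\mathcal K=\{(u,p)\in X:\ \|u\|_L\le M,\ p\in Z\}$$

is compact and convex. Let $\mathcal A$ consist of the points of $\mathcal K$ such that:

- (A1) $\|u-\tau\|_*\le\varepsilon$ for some train $\tau$ with gaps $\ge d$;
- (A2) peaks of strength $>3/4$ are at least $d$ apart;
- (A3) either $p\in A$, or there is a peak $s\ge10$ of height $\ge3/2$ with $\operatorname{dist}(p,A)\le e^{-\kappa s}$.

Convergence in $\mathcal K$ is locally uniform convergence. Together with Lemma 2.3, this shows that $\mathcal A$ is compact. It contains $\{0\}\times A$.

Given $C_1,C_2\ge1$, let $\mathcal B\supset\mathcal A$ consist of the points $(u,p)\in X$ with $\|u\|_L\le3M$ and $p\in Z$ such that:

- (B1) $\|u-\tau\|_*\le C_1\varepsilon$ for some train $\tau$ with gaps $\ge d$;
- (B2) peaks of strength $\ge7/8$ are at least $d$ apart;
- (B3) either $p\in A$, or there is a peak $s\ge9$ of height $\ge5/4$ with $\operatorname{dist}(p,A)\le C_2e^{-\kappa s}$.

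**Lemma 3.3.** *If $d$ is large and $\varepsilon$ is small, there are $C_1$ depending only on $\Gamma$, $C_2$ depending on $\Gamma,d,\varepsilon$, and a Lipschitz map $R_0:X\to\mathcal B$ which is the identity on $\mathcal A$.*

*Proof.* After composing with the metric projection, it suffices to define $R_0$ on $\mathcal K$. Put $k(t)=\min\{e^{\kappa t},e^{3\kappa t}\}$. For $x=(u,p)\in\mathcal K$ and $y\in\mathbb R$ put

$$\|x\|_y^2=k(y)^2|p|^2+\int k(y-s)^2u(s)^2\,ds,\qquad \eta(y)=\min_{x^*\in\mathcal A}\|x-x^*\|_y.$$

Then

$$e^{\kappa t}\eta(y)\le\eta(y+t)\le e^{3\kappa t}\eta(y)\quad(t\ge0),\qquad \int_{\mathbb R}e^{-4\kappa y}\|x\|_y^2\,dy=\kappa^{-1}\|x\|^2.\tag{3.6}$$

Define

$$\zeta=[2-\eta/\varepsilon],\qquad \varphi(y)=y+\int_0^{y_+}\min\{\eta,2\varepsilon\},$$

$$\tilde u=(\zeta u)\circ\varphi^{-1}+2\sum_{n\ge1}\big[\eta(nd-3d)/\varepsilon-2\big]\,\Gamma_{nd},\qquad R_0(u,p)=(\tilde u,p).$$

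Thus the old signal is stretched and faded out, and a fresh train is placed behind it. By (3.6), $|\zeta'|\le\min\{\eta/2,\varepsilon\}$. Hence $\|\zeta u\|_L\le2M$ and $\|\tilde u\|_L\le3M$. If $x\in\mathcal A$, then $\eta\equiv0$ and $R_0x=x$.

*Lipschitz continuity.* For two points $x_1,x_2$ we have $|\eta_1(y)-\eta_2(y)|\le\|x_1-x_2\|_y$. By (3.6), the functions $\eta$ and $\zeta u$ and the sum over $n$ are therefore Lipschitz functions of $x$ in the weighted $L^2$ norm. By Young's inequality, so is $\varphi$. With $v_j=\zeta_ju_j$,

$$|v_1\circ\varphi_1^{-1}-v_2\circ\varphi_2^{-1}|\circ\varphi_1\le|v_1-v_2|+2M|\varphi_1-\varphi_2|.$$

Since $\varphi_1(y)\ge y$ and $\varphi_1'\le2$, a change of variables shows that $R_0$ is Lipschitz.

Now let $x\notin\mathcal A$, and let $\ell$ be the unique real number with $\eta(\ell)=2\varepsilon$. Then $\zeta=0$ on $[\ell,\infty)$ and $\zeta=1$ on $(-\infty,\ell-1/\kappa]$. Also $0\le\varphi(y)-y\le2\varepsilon/\kappa=12$ for $y\le\ell$. Choose $x^*=(u^*,p^*)\in\mathcal A$ with $\|x-x^*\|_\ell=2\varepsilon$, and let $\sum b_i\Gamma_{\xi_i}$ be a train for $u^*$ as in (A1).

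*Condition* (B1). We have $\|u-u^*\|_{L^2(-\infty,\ell)}\le2\varepsilon$, $|\zeta'|\le\varepsilon$ and $|\varphi'-1|\le2\varepsilon$. So the first term of $\tilde u$ is within $C\varepsilon$, in $\|\cdot\|_*$, of the train

$$\sum_{\xi_i<\ell}\zeta(\xi_i)\,b_i\,\Gamma_{\varphi(\xi_i)},\tag{3.7}$$

whose gaps are at least $d$. That term vanishes beyond $\ell+12$, while the fresh bumps have centres $nd>\ell+3d$. This proves (B1).

*Condition* (B2). Suppose that $s_1<s_2$ are peaks of $\tilde u$ of strength $\ge7/8$ with $s_2-s_1<d$. Both must belong to terms of (3.7). Put $y_j=\varphi^{-1}(s_j)$. By Lemma 2.3(a), $y_2-y_1\ge d/2$ and $\zeta(y_j)>0$. Hence $\eta_0:=\eta(y_1)\le2\varepsilon$.

Let $J=[y_1-5,y_1+d+5]$, and take $\varepsilon$ so small that $e^{3\kappa(d+5)}\le2$. On $J$ we then have $|\zeta'|\le\eta_0$ and $|\varphi'-1|\le2\eta_0$. On $[y_1,y_2]$ we have $\varphi'\ge1+\eta_0/2$. There is $(u^\circ,p^\circ)\in\mathcal A$ with $\|u-u^\circ\|_{L^2(J)}\le2\eta_0$. Consequently

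$$\|\tilde u-\zeta(y_j)\,u^\circ(\cdot-s_j+y_j)\|_{L^2(s_j-2,s_j+2)}\le C\eta_0.$$

By Lemma 2.3(b), $u^\circ$ has a peak within $C\eta_0$ of $y_j$. Since $0<\zeta(y_j)\le1$ and $s_j/(1+2\varepsilon)\le y_j\le s_j$, its strength is at least $7/8-C\varepsilon>3/4$. Condition (A2) gives $y_2-y_1\ge d-2C\eta_0$, and so

$$s_2-s_1\ge y_2-y_1+\frac{\eta_0}{2}\cdot\frac d2\ge d+\Big(\frac d4-2C\Big)\eta_0.$$

For $d\ge8C$ this is a contradiction.

*Condition* (B3). We have $|p-p^*|\le4e^{-\kappa\ell_+}$. By (3.6), $\tilde u$ has a fresh peak of height $2$ in $[d,\ \ell_++4d+1/\kappa]$. If $p^*\notin A$, let $s^*$ be the peak of $u^*$ given by (A3).

If $p^*\in A$ or $s^*\ge\ell-1/\kappa-2$, then $\operatorname{dist}(p,A)\le Ce^{-\kappa\ell_+}$, and the fresh peak gives (B3). Otherwise $\zeta=1$ near $s^*$. Then (3.7) shows that $\tilde u$ has a peak of height $\ge5/4$ in $[9,s^*+13]$. Since $\operatorname{dist}(p,A)\le5e^{-\kappa s^*}$ in this case, (B3) holds again. □

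**Lemma 3.4.** *If $\varepsilon$ is small, $K$ and $G$ are large and $\sigma$ is small, there is $m_0>0$ such that every solution of (3.3) starting in $\mathcal B$ exists for all $t\ge0$, stays in $\mathcal U\times Z$, and lies in $\mathcal A$ for $t\ge m_0$.*

*Proof.* By (3.5), the first equation is locally solvable in the norm $\|\cdot\|_*$. For $q\le7/8$ we have $\gamma(q)\le6q/7$. Since $s$ never increases, (3.4) shows that once a peak has $q\le7/8$, its strength never increases again and $a'\le-Ka/7$.

Heights are less than $4$, so such a peak remains active for at most $15/K$ further units of time. It follows that an active peak has been active since $t=0$, and that

$$|s(t)-s(0)+t|\le15/K\quad\text{while it is active.}\tag{3.8}$$

Take the train in (B1), and move each centre that has a peak onto this peak. The result $\sum b_i(0)\Gamma_{\xi_i(0)}$ is within $C\varepsilon$ of $u(0)$. Define

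$$\xi_i(t)=\xi_i(0)-t,\qquad b_i'=K(\gamma_i-b_i),$$

where $\gamma_i=\gamma(q_i)$ while the $i$-th peak is active, and $\gamma_i=0$ otherwise. The error $e=u-\sum b_i\Gamma_{\xi_i}$ satisfies

$$e'=-Ke+\sum_{\text{active}}K\gamma_i(\Gamma_{s_i}-\Gamma_{\xi_i})+O(1).$$

By (3.8) the sum is also $O(1)$, uniformly in $K$. Hence $\|e(t)\|_*\le C\varepsilon e^{-Kt}+C/K<\varepsilon_0/2$, and the solution is global.

Let $t\ge1$ and let $K$ be large. The formula of variation of constants gives $\|u(t)\|_L\le3Me^{-K}+M-1\le M$. Indices without an initial peak of strength $\ge7/8$ have $b_i(t)\le3e^{15-K}$. The other centres are at least $d$ apart by (B2). This proves (A1). A peak of strength $>3/4$ at time $t$ has moved with velocity $-1$ throughout and had initial strength $>7/8$. This proves (A2).

It remains to prove (A3), and we may assume $p(0)\notin A$. Let $s_0$ be the peak in (B3). While its position is at least $3$, it lies at $s_0-t$ and has height $\ge5/4$. For $t\ge1$ its height is $\ge3/2$.

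While it lies in $[6,14]$ we have $g(u)\ge G/C$, and always $h'\le3-g(u)(h+2)$. So for large $G$, one unit of time spent by the peak in $[6,14]$ brings $h$ below $-1$. From then on $p\in A$. This has already happened if $t\ge1$ and $s_0-t<10$.

If $s_0-t\ge10$, we use (3.2) with $\sigma\operatorname{Lip}(P)\le\kappa/2$. For $t\ge m_0:=1+2\kappa^{-1}\log C_2$ it gives

$$\operatorname{dist}(p(t),A)\le C_2e^{\kappa t/2}e^{-\kappa s_0}\le e^{-\kappa(s_0-t)}.\qquad\square$$

### 3.3. Proof of Theorem 3.1

Let $\mathcal O$ be the union of the forward orbits of (3.3) starting in $\mathcal B$. On $\mathcal O$, the right side of (3.3) plus $KI$ has relatively compact range, and by (3.5) it is Lipschitz in the norm of $X$. Extend this map by Theorem 2.2, compose with the metric projection onto the closed convex hull of its original range, and subtract $KI$. This gives a field $V$ satisfying (i).

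Let $\Omega$ be the closure of $\bigcup_{t\ge m_0}\Psi_t\mathcal B$. It is a compact forward invariant subset of $\mathcal A$. By (3.4), a zero $(u,p)\in\Omega$ of $V$ has no peak. Then $u=0$, so $p\in A$ by (A3), and $P(p)=0$. This is impossible, so (ii) holds. The map $R_0$ satisfies (iii) with $m_0$ in place of $m$.

We now modify $R_0$ to obtain (iv). Each $\omega\in\Omega$ is the centre of a ball $U$ carrying a Lipschitz function $\tau:U\to(0,1)$ which decreases at unit rate along solutions. Indeed, take $\frac12$ plus the signed time needed to reach the hyperplane through $\omega$ orthogonal to $V(\omega)$.

Choose finitely many such pairs $(U_j,\tau_j)$, $1\le j\le n$, and Lipschitz functions $\lambda_0,\dots,\lambda_n:X\to[0,1]$ with the following properties. The function $\lambda_0$ vanishes near $\Omega$. For $j\ge1$, $\lambda_j$ is supported in a smaller ball concentric with $U_j$. At every point of $X$, some $\lambda_j$ equals $1$.

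Put $t_0=0$ and $t_j=j(m_0+1)+\tau_j(x)$. Starting from $x_{-1}=x$, define

$$\tilde x_j=\Psi_{-t_j}R_0\Psi_{t_j}x_{j-1},\qquad x_j=x_{j-1}+\lambda_j(x)(\tilde x_j-x_{j-1}),\qquad R(x)=x_n,$$

with $x_j=x_{j-1}$ when $\lambda_j(x)=0$. Each $x_j$ is a Lipschitz function of $x$ which equals $x$ on $\Omega$. Also $\|\tilde x_j-x_{j-1}\|\le C\operatorname{dist}(x,\Omega)$.

If $\lambda_j(x)=1$, then $\Psi_{t_j+m_0}x_j\in\Omega$. Since $t_i\ge t_j+m_0$ for $i>j$, the later steps do not move $x_j$. Thus $R$ satisfies (iii) with $m_1=(n+1)(m_0+1)$ in place of $m$.

For a locally Lipschitz curve $v$ write $E(v)=\|v'-V(v)\|$. Let $x(t)$ be a solution. Then $E(x_0)=0$ near $\Omega$, and elsewhere $E(x_0)\le C(1+\|x\|)\le C\operatorname{dist}(x,\Omega)$.

For $j\ge1$ we locally have $t_j=c-t$ with $c$ constant. The maps $\Psi_{c-t}$ involved are uniformly bi-Lipschitz, so $E(v)$ is comparable to the speed of $t\mapsto\Psi_{c-t}v(t)$. Since $\Psi_{c-t}\tilde x_j=R_0\Psi_{c-t}x_{j-1}$, we get $E(\tilde x_j)\le CE(x_{j-1})$. Therefore

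$$E(x_j)\le CE(x_{j-1})+C\|\tilde x_j-x_{j-1}\|,$$

and (iv) follows by induction. Finally, multiplying $V$ and $K$ by a large constant makes $m_1\le m$. □

## 4. A Lipschitz clock

We want to apply $R$ at certain times and then leave the flow undisturbed. The schedule will be supplied by the following system.

**Theorem 4.1.** *There are $r\ge3$, a Lipschitz map $W_1:L^2(\mathbb R)\to B_r$ vanishing outside $B_3$, and a $C^1$ function $\theta:L^2(\mathbb R)\to\mathbb R$, Lipschitz on bounded sets, such that the flow $\Phi_t$ of $W=W_1-I$ has the following properties.*

(i) *For every $Y\in B_r$ there is a subinterval of $[0,2]$ on which $t\mapsto\theta(\Phi_tY)$ has derivative of modulus at least $1$ and varies by at least $4\pi$.*

(ii) *$\beta(\Phi_tS)\le4r\beta(S)$ for all $S\subset B_r$ and $t\ge0$.*

*Proof.* Let $\mathcal T$ be the open set of functions $Y$ which have a peak and are at $L^2$ distance less than $\varepsilon_0$ from some $b\Gamma_\xi$, $0\le b\le3$. By Lemma 2.3 and the implicit function theorem, the peak $s$ is unique, and $s$ and its height $a$ are smooth on $\mathcal T$ with bounded derivatives of each order. The function $e=Y-a\Gamma_s$ is orthogonal to $\Gamma_s$ and $\Gamma'_s$.

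Let $\mathcal I=\{b\Gamma_0:0\le b\le1\}$ and put

$$\chi_0=[1-\operatorname{dist}(Y,\mathcal I)/\varepsilon_0],\qquad \chi_1=[1-2\|e\|/\varepsilon_0]\,[5-2a]\,\gamma(a),$$

$$\nu=(a-\tfrac54)_+-\tfrac12\max\{-1,\min\{s,1\}\},\qquad W_1(Y)=\chi_0\Gamma_0+\chi_1(\Gamma_s-\nu\Gamma'_s),$$

with $\chi_1=0$ outside $\mathcal T$. The support of $\chi_1$ is at positive distance from the complement of $\mathcal T$. So $W_1$ is Lipschitz, bounded, and zero outside $B_3$. Take $r\ge\max\{3,\sup\|W_1\|\}$. Then $B_r$ is forward invariant.

*Step 1: $W$ has no zero.* Suppose $Y=W_1(Y)$. If $\chi_1=0$, then $Y\in\mathcal I$. So $\chi_0=1$ and $Y=\Gamma_0$, where $\chi_1=1$. This is a contradiction.

If $\chi_1>0=\chi_0$, orthogonality gives $\nu=0$, $e=0$ and $a=[5-2a]\gamma(a)$. So $a\in\{1,2\}$. For $a=2$ we have $\nu\ge1/4$. For $a=1$ we get $Y=\Gamma_0$, where $\chi_0=1$. Both are impossible.

If $\chi_0,\chi_1>0$, then $|s|<1$ and $a<5/4$, so $\nu=-s/2$. The inner product with $\Gamma'_s$ gives
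$$\tfrac12\chi_1s\|\Gamma'\|^2-\chi_0\Lambda'(s)=0.$$
Both summands have the sign of $s$, so $s=0$. Then $Y=a\Gamma_0$ with $a=2a-1+\chi_0$. Hence $a<1$, so $\chi_0=1$ and $a=0$. This is again a contradiction.

*Step 2: finitely many functions detect the motion.* Let $\psi$ be a smooth cutoff function of $(a,\|e\|^2)$ which equals $1$ near the support of $\chi_1$ and whose support is at positive distance from the complement of $\mathcal T$. Consider the countable family consisting of

$$\|Y\|^2,\qquad \psi a,\qquad \psi\cos s,\qquad \psi\sin s,$$

and the coordinates of $Y$ in an orthonormal basis. A dot denotes differentiation along $W$. We claim that there are members $c_1,\dots,c_n$ of this family and $c>0$ with $\max_j|\dot c_j|\ge c$ on $B_r$.

Otherwise there are $Y_k\in B_r$ along which the derivative of every member tends to $0$. Suppose first that a subsequence of $W_1(Y_k)$ converges, say to $Y$. Along it, the coordinates give $Y_k\rightharpoonup Y$, and the function $\|Y\|^2$ gives $\|Y_k\|\to\|Y\|$. So $Y_k\to Y$ and $W(Y)=0$, contrary to Step 1.

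In the remaining case we may assume $\chi_1(Y_k)>0$ and $|s(Y_k)|\to\infty$, and therefore $\chi_0(Y_k)=0$. At such points

$$\dot a=\chi_1-a,\qquad \dot s=\frac{\chi_1\nu\|\Gamma'\|^2}{|\hat Y''(s)|},\qquad \langle W(Y),Y\rangle=a\dot a-\|e\|^2.$$

All three quantities tend to $0$. Thus $e\to0$, the heights accumulate only at $1$ and $2$, and $\nu\to0$. But $|\nu|\ge1/4$ when $a\in\{1,2\}$ and $|s|\ge1$. The claim follows.

*Step 3: proof of* (i). Along trajectories in $B_r$, each $c_j$ has a derivative which is uniformly bounded and uniformly Lipschitz. For large $n_0$ put

$$\vartheta=\sum_{j=1}^n n_0^{-3j}\sin(n_0^{2j}c_j).$$

Given $Y\in B_r$, choose $j$ with $|\dot c_j(Y)|\ge c$. On an initial time interval of length $O(n_0^{-2j})$ we have $|\dot c_j|\ge c/2$, and $n_0^{2j}c_j$ sweeps through $2\pi$. There the derivative of the $j$-th term takes a value $\ge cn_0^{-j}/2$ and a value $\le-cn_0^{-j}/2$.

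On the same interval, the derivatives of the earlier terms vary by $O(n_0^{-j-1})$, and those of the later terms are $O(n_0^{-j-1})$. Hence, if $n_0$ is large, $|\dot\vartheta|\ge cn_0^{-n}/4$ at some time in $[0,1]$. Since $\dot\vartheta$ is uniformly Lipschitz in time, half of this bound holds on a subinterval of $[0,2]$ of fixed length. A large multiple $\theta$ of $\vartheta$ satisfies (i).

*Step 4: proof of* (ii). If $\beta(S)<1/2$, then $\hat Y(s)<1/2$ for all $Y\in S$ and all large $|s|$. So $W_1(S)$ is relatively compact.

If $\beta(S)<1/4$, this applies to $\bigcup_{0\le t\le1/(8r)}\Phi_tS$, because $\|W\|\le2r$ on $B_r$. Variation of constants gives $\beta(\Phi_tS)\le e^{-t}\beta(S)$ for $t\le1/(8r)$, and by iteration for all $t\ge0$. If $\beta(S)\ge1/4$, then $\beta(\Phi_tS)\le r\le4r\beta(S)$. □

## 5. Nonexistence of equilibria

**Theorem 5.1.** *Let $H$ be an infinite dimensional real Hilbert space. There are a globally Lipschitz map $F:H\to H$, with flow $Q^t$, and a constant $C$ such that:*

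(1) *$F$ has no zero;*

(2) *$\langle F(u),u\rangle<0$ whenever $\|u\|\ge1$;*

(3) *$\beta(Q^tS)\le Ce^{-t}\beta(S)$ for every bounded $S\subset H$ and every $t\ge0$.*

*Proof.* Take the clock of Theorem 4.1. Choose $m\in(0,1]$ such that $\theta$ varies by less than $1$ in time $m$ along every trajectory in $B_r$. Apply Theorem 3.1 with this $m$. Note that $R(X)\subset\Psi_{-m}\Omega$ is relatively compact. Put $L=\operatorname{Lip}V$ and

$$\psi(Y)=[r+1-\|Y\|],\qquad k_\pm(Y)=\psi(Y)\big(\pm\sin\theta(Y)-\tfrac12\big)_+,$$

$$\delta(x,v)=(2+\operatorname{Lip}R)\min_{\omega\in\Omega}\max\{\|x-\omega\|,\|v-\omega\|\}.$$

Then $\|v-x\|\le\delta$ and $\|R(x)-v\|\le\delta$. Let $\pi_\rho$ be the metric projection of $X$ onto $B_\rho$. On $X\times X\times\mathbb R\times L^2(\mathbb R)$, with $Y=w/\rho$, consider

$$\begin{aligned}
x'&=V(x)+\lambda k_-(Y)\,\pi_\rho(v-x),\\
v'&=V(v)+\lambda k_+(Y)\,\pi_\rho(R(x)-v),\\
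\rho'&=-\rho+\mu\delta,\\
w'&=-2w+\rho W_1(Y)+\mu\min\{\rho,\delta\}\,\psi(Y)Y.
\end{aligned}\tag{5.1}$$

Terms containing $Y$ are $0$ when $\rho\le0$. Each of them is a Lipschitz function of $w/\rho$ vanishing outside $B_{r+1}$, multiplied by a Lipschitz factor of norm $O(\rho)$. So the right side $F$ of (5.1) is globally Lipschitz.

The alternation of two copies $x$ and $v$ is borrowed from Branicky's simulation of maps by differential equations [1]. Here the clock has amplitude $\rho$ and shrinks with the error $\delta$. The constant $\lambda$ is chosen in Step 2, independently of $\mu$.

*Step 1: the clock starts.* Comparison with solutions in $\Omega$ gives $\delta(t+h)\le e^{L_1h}\delta(t)$ for $h\ge0$, where $L_1$ depends on $\lambda$ but not on $\mu$. Put

$$\mu=\Big(\int_0^1e^{-(1+L_1)h}\,dh\Big)^{-1}.$$

Then $\rho(t-1)\ge0$ implies $\rho(t)\ge\delta(t)$.

Outside the cone $\mathcal C=\{\|w\|\le(r+1)\rho\}$ we have $w'=-2w$ and $\rho'\ge-\rho$. So $\mathcal C$ is forward invariant. While $\rho>0$,

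$$Y'=W(Y)-\mu\big(\delta/\rho-\psi(Y)\min\{1,\delta/\rho\}\big)Y.$$

The bracket is nonnegative, so $\|Y\|'\le-\|Y\|$ when $\|Y\|\ge r$. It vanishes if $\delta\le\rho$ and $\|Y\|\le r$.

Call a solution *regular* from time $t_*$ if $\delta\le\rho$ and $\|w\|\le r\rho$ for all $t\ge t_*$. We have shown that a solution which is in $\mathcal C$ at time $t_0$ is regular from time $t_0+2$. A regular solution either has $\rho\equiv\delta\equiv0$, or has $\rho>0$ and $Y'=W(Y)$. In the latter case the projections $\pi_\rho$ in (5.1) may be omitted.

*Step 2: decay of regular solutions.* Let $\rho>0$. In this step the constants $C,c>0$ are independent of $\lambda$ and $\mu$ until $\lambda$ has been chosen. Let $\omega(t)$ be a solution in $\Omega$. On an interval where $k_-=0$, the curve $x$ solves $x'=V(x)$, and

$$\|v-\omega\|'\le L\|v-\omega\|+\lambda k_+\big(\operatorname{Lip}R\,\|x-\omega\|-\|v-\omega\|\big).$$

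So on such an interval of length at most $1$, $\delta$ grows by at most a factor $C$. The same argument applies where $k_+=0$. On each interval of length $m$, one of $k_\pm$ vanishes identically. Therefore

$$\delta(t+h)\le C\delta(t)\qquad(0\le h\le2).\tag{5.2}$$

By Theorem 4.1(i), each interval $[t,t+2]$ contains times $t_1<t_2<t_3<t_4$, spaced at least $m$ apart, such that

- $k_-=0$ on $[t_1,t_3]$, and $k_+=0$ on $[t_2,t_4]$;
- $k_+(s)\ge c\min\{s-t_1,t_2-s\}$ on $[t_1,t_2]$;
- $\int_{t_3}^{t_4}k_-\ge c$.

On $[t_1,t_2]$, Theorem 3.1(iv) and (5.2) show that $n=\|v-R(x)\|$ satisfies $n'\le-\lambda k_+n+C\delta(t)$. Since $\int_s^{t_2}k_+\ge c(t_2-s)^2$, we obtain $n(t_2)\le C\lambda^{-1/2}\delta(t)$.

On $[t_2,t_4]$ the curve $v$ solves $v'=V(v)$, and $t_4-t_2\ge m$. By Theorem 3.1(iii), $\operatorname{dist}(v(t_4),\Omega)\le Cn(t_2)$. On the same interval $\|x-v\|'\le(L-\lambda k_-)\|x-v\|$, so $\|x(t_4)-v(t_4)\|\le Ce^{-c\lambda}\delta(t)$.

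Using (5.2) once more, we get $\delta(t+2)\le C\lambda^{-1/2}\delta(t)$. Fix $\lambda$ so that this factor is at most $e^{-4}$. The equation for $\rho$ now shows that every solution which is regular from time $t_*$ satisfies

$$\rho(t_*+h)\le Ce^{-h}\rho(t_*)\qquad(h\ge0).\tag{5.3}$$

*Step 3: there is no zero.* If $\delta=0$, then $x=v\in\Omega$ and $x'=V(x)\ne0$. At a zero with $\delta>0$ we would have $\rho=\mu\delta>0$. The zero would lie in $\mathcal C$, since otherwise $w'=-2w\ne0$. The constant solution would then be regular, contrary to (5.3).

*Step 4: the measure of noncompactness.* Let $S$ be bounded and $\beta(S)<\epsilon$. Choose a finite $\epsilon$-net for $S$. Let $\mathcal K_1\subset X$ be a compact convex set containing the first two components of the net and the ranges of $R$ and $K^{-1}V+I$.

The distances $d_x,d_v$ of $x,v$ from $\mathcal K_1$ are convex functions. Hence the first two equations give

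$$d_v'\le-Kd_v,\qquad d_x'\le-Kd_x+k(t)(d_v-d_x),\qquad k(t)\ge0.$$

Thus $\max\{d_x,d_v\}\le e^{-t}\epsilon$. The values of $\rho$ on $Q^tS$ form a bounded subset of $\mathbb R$. It remains to estimate the component $w$. Since the maps $Q^h$, $0\le h\le3$, are uniformly Lipschitz, we may assume $t\ge3$.

For integers $0\le j\le t-3$, let $S_j$ consist of the points of $S$ whose solutions first meet $\mathcal C$ at a time in $[j,j+1)$. Let $S_*$ be the rest of $S$. Before $\mathcal C$ is met we have $w'=-2w$. Using the Lipschitz bound for the last three units of time, we get

$$\beta(Q^tS_*)\le Ce^{-t}\epsilon,\qquad \beta(Q^{j+3}S_j)<\epsilon_j:=Ce^{-j}\epsilon.$$

Solutions starting in $Q^{j+3}S_j$ are regular. Split this set into the part where $\rho\le\epsilon_j$ and finitely many parts of the form $\bar\rho\le\rho\le2\bar\rho$ with $\bar\rho>0$. Follow them for the time $h=t-j-3$.

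On the first part, (5.3) gives $\|w\|\le Ce^{-h}\epsilon_j$. On each other part, the initial values of $Y$ lie in $\bar\rho^{-1}$ times the convex hull of $0$ and the values of $w$. So they form a set of measure at most $\epsilon_j/\bar\rho$. By Theorem 4.1(ii), their measure at time $h$ is at most $4r\epsilon_j/\bar\rho$. Since $0\le\rho\le Ce^{-h}\bar\rho$ at that time, the values of $w=\rho Y$ have measure at most $Ce^{-h}\epsilon_j\le Ce^{-t}\epsilon$.

The measure of a finite union is the maximum of the measures of its parts. This proves (3).

*Step 5: the inward condition.* The maps $V+KI$ and $R$ are bounded. So (5.1) gives

$$\langle v',v\rangle\le-\tfrac12\|v\|^2+C,\qquad \langle x',x\rangle\le-\tfrac12\|x\|^2+C(1+\|v\|^2),$$

$$\rho\rho'\le-\tfrac12\rho^2+C(1+\|x\|^2+\|v\|^2),\qquad \langle w',w\rangle\le-\tfrac12\|w\|^2+C\rho^2.$$

Give $v,x,\rho,w$ sufficiently rapidly decreasing weights. In the resulting equivalent Hilbert norm, $\langle F(u),u\rangle\le-\frac14\|u\|^2+C$.

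Identify this separable space with a closed subspace of $H$, and let $F$ act as $-I$ on the orthogonal complement. Finally replace $F(u)$ by $b^{-1}F(bu)$ with $b$ large. Then (2) holds, while (1) and (3) persist with a new constant. □

## 6. Periodic orbits

We can now answer the question of the introduction.

**Theorem 6.1.** *Let $H$ be an infinite dimensional real Hilbert space, and let $D=H$ or $D=B_r$ with $r\ge1$. There are a globally Lipschitz map $f:H\to H$ and $T_0>0$ such that:*

(a) *$\langle f(x),x\rangle>0$ whenever $\|x\|\ge1$;*

(b) *for every $T\ge T_0$, the map $Q^T$ of (2.1) is a $\frac12$-set contraction for both $\alpha$ and $\beta$;*

(c) *$VI(f,D)$ has no solution;*

(d) *for every $T\ge T_0$, the system (2.1) has a nonconstant $T$-periodic solution.*

*Proof.* Take $f=-F$, with $F$ as in Theorem 5.1. Then (a) holds, and the flow of $F$ leaves $D$ forward invariant. Since $0\in N_D(u)$ for all $u\in D$, its trajectories are the solutions of (2.1). So (b) follows from Theorem 5.1(3) and $\beta\le\alpha\le2\beta$. A solution of $VI(f,D)$ would be a constant trajectory, hence a zero of $F$. This proves (c). By Theorem 2.1, $Q^T$ has a fixed point in $B_1$ for each $T\ge T_0$, and by (c) its orbit is not constant. □

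**Remark 6.2.** Properties (a) and (b) give the hypotheses of [7, Theorem 5.2]. In [7, Remark 5.5] that theorem is applied to Cojocaru's question [5] on cycles without monotonicity. Theorem 6.1 shows that its conclusion cannot be replaced by the existence of an equilibrium. Since a nonconstant orbit has only countably many periods, the system in Theorem 6.1 has uncountably many periodic orbits.

For short times the answer is positive. The proof is the standard Wirtinger argument for Yorke's bound [3, 18], which the normal cone does not affect.

**Proposition 6.3.** *Let $D$ be closed and convex, let $f:D\to H$ be $L$-Lipschitz, and let $0<T<2\pi/L$. Then every fixed point of $Q^T$ solves $VI(f,D)$.*

*Proof.* Let $u$ be a $T$-periodic solution, and write $u'=-f(u)-n$ with $n\in N_D(u)$. We have $\langle n(t),u(t+h)-u(t)\rangle\le0$ for both signs of $h$, so $\langle n,u'\rangle=0$ a.e. Let $\bar f$ be the mean of $f(u)$. Wirtinger's inequality gives

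$$\int_0^T\|u'\|^2=-\int_0^T\langle f(u)-\bar f,u'\rangle\le\frac{LT}{2\pi}\int_0^T\|u'\|^2.$$

Hence $u$ is constant. □

**Corollary 6.4.** *Let $H$ be an infinite dimensional real Hilbert space and let $\epsilon>0$. There is a homeomorphism $U$ of $H$ without fixed points such that $U-I$ is $\epsilon$-Lipschitz, $U(B_1)\subset B_1$, and $U^n$ is a $\frac12$-set contraction for all large $n$.*

*Proof.* Take $U=Q^t$ from Theorem 5.1, with $L=\operatorname{Lip}F$ and $t>0$ so small that $e^{Lt}-1\le\epsilon$ and $Lt<2\pi$. Apply Proposition 6.3 with $D=H$. □

**Remark 6.5.** Corollary 6.4 shows that continuous differentiability in the asymptotic fixed point theorems of [13, 15] cannot be replaced by Lipschitz continuity, even for homeomorphisms whose difference from the identity has an arbitrarily small Lipschitz constant. The time maps in Theorem 5.1 are homeomorphisms of $H$ and so are never compact. We make no claim about systems for which some $Q^T$ is compact.
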